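# How Long Must Off-Policy Trajectories Be? Sharp Approximation Limits for Temporal Difference Learning from Short Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how accurately a value function can be learned off-policy when the features are misspecified and the data consist of trajectory segments of length $m$. We give one formula for the minimax approximation error, valid within a factor of $1+\sqrt2$ for every discount factor $\gamma$, importance weight bound $\rho_{\max}$, segment length $m$, and misspecification $\epsilon$. The lower bound applies to all estimators, however many segments they see. The upper bound is attained by a polynomial-time stochastic algorithm that needs no non-singularity or stability condition. For $\gamma^2\rho_{\max}\le1$, we obtain the exact leading constant. For $\gamma^2\rho_{\max}>1$, the optimal error is a weighted geometric mean of $\epsilon$ and the truncation error $\gamma^m$, until it reaches $\epsilon$. In that regime, an error proportional to $\epsilon$ requires segments as long as those used by Monte Carlo evaluation, up to an additive constant.

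## 1. Introduction

A performance bound for temporal difference (TD) learning has a statistical part, which vanishes with more data, and an approximation part, which does not. The second part is usually a multiple of $\epsilon$, the distance from the true value function to the approximation space. Liu et al. (2018) proved such bounds for gradient TD (GTD) algorithms trained on independent transitions. Their off-policy bound (their Proposition 5) has the approximation term

$$\frac{1+\gamma\sqrt{\rho_{\max}}}{1-\gamma}\,\epsilon . \tag{1}$$

This bound relies on a linear matrix inequality of Kolter (2011), which restricts how far apart the behavior and target policies may be. Liu et al. also extend their algorithms to eligibility traces, which use several consecutive transitions, but give no bound for the extension. What can replace Eq. (1) when the matrix inequality is dropped, and how much do consecutive transitions help?

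We answer both questions. Suppose that the data are independent segments of $m$ transitions, so that $m=1$ is the sampling model of Liu et al. Define

$$\kappa=\gamma^2\rho_{\max},\qquad \alpha_K^2=\frac{1+\kappa+\dots+\kappa^{K-1}}{1+\kappa+\dots+\kappa^{\min(m,K)-1}},\qquad \Psi_m(\epsilon)=\max_{K\ge1}\,\min\{\alpha_K\epsilon,\ \gamma^{K-1}\}. \tag{2}$$

We show that the best error that can be guaranteed independently of the number of states lies between $\Psi_m(\epsilon)$ and $(1+\sqrt2)\Psi_m(\epsilon)$. Table 1 lists the consequences. There, $T_\epsilon=\ln(1/\epsilon)/\ln(1/\gamma)$ is the length at which a truncated Monte Carlo return has bias $\epsilon$, and $q=\ln(1/\gamma^2)/\ln\rho_{\max}$.

| Regime | Minimax error as $\epsilon\to0$ | Segment length needed for error $O(\epsilon)$ |
|---|---|---|
| $\kappa<1$ | $(1+o(1))\,\epsilon/\sqrt{1-\kappa^m}$ | $O(1)$ |
| $\kappa=1$ | $(1+o(1))\,\epsilon\sqrt{T_\epsilon/m}$ | $\Theta(T_\epsilon)$ |
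| $\kappa>1$ | $\Theta\big(\epsilon+\epsilon^{q}\gamma^{m(1-q)}\big)$ | $T_\epsilon+O(1)$ |

*Table 1: The three regimes.*

Our contributions are the following.

- A lower bound for all estimators and all segment lengths. It needs only one feature and two actions.
- A reweighted TD algorithm that matches the lower bound. It learns a weighting of the states, and uses returns without bootstrapping on the states where its error could be largest.

We also show that when $\kappa>1$, eligibility traces cannot take the place of the reweighting, and that the same limits govern nonlinear function classes.

## 2. Preliminaries

We consider a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$, a target policy $\pi$, and a behavior policy $\pi_b$ with $\pi\le\rho_{\max}\pi_b$. Let $P$ and $V$ be the transition kernel and value function of $\pi$. We normalize so that $|r|\le1$ and $|V|\le1$. Let $\xi$ be a stationary distribution of $\pi_b$, and let $\|f\|_\xi^2=\sum_s\xi(s)f(s)^2$. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, we use the Frobenius norm and inner product.

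The training set consists of $n$ independent *segments* $(s_0,a_0,r_0,s_1,\dots,r_{m-1},s_m)$, with $s_0\sim\xi$ and actions drawn from $\pi_b$. Every $s_i$ therefore has law $\xi$. Define the importance weight and the truncated return

$$\rho_{0:h}=\prod_{i<h}\frac{\pi(a_i|s_i)}{\pi_b(a_i|s_i)},\qquad G_h=\sum_{i<h}\gamma^i\rho_{0:i+1}r_i .$$

For $h\le m$ and any function $f$,

$$0\le\rho_{0:h}\le\rho_{\max}^h,\qquad \mathbb E[\rho_{0:h}f(s_h)\mid s_0]=P^hf(s_0),\qquad \mathbb E[G_h\mid s_0]=(V-\gamma^hP^hV)(s_0). \tag{3}$$

The value function is approximated by $\Phi\theta=\phi(\cdot)^\top\theta$, where $\phi(s)\in\mathbb R^d$.

### 2.1 Gradient-based TD Algorithms

The $h$-step moments are

$$A^{(h)}=\mathbb E\big[\phi(s_0)\big(\phi(s_0)-\gamma^h\rho_{0:h}\phi(s_h)\big)^\top\big],\qquad b^{(h)}=\mathbb E[\phi(s_0)G_h],\qquad C=\mathbb E[\phi(s_0)\phi(s_0)^\top].$$

GTD, GTD2, and their mirror-prox versions minimize $\|b^{(1)}-A^{(1)}\theta\|^2_{M^{-1}}$, where $M=I$ or $M=C$. With an eligibility trace truncated to the segment, the residual becomes a convex combination of $b^{(h)}-A^{(h)}\theta$ over $h\le m$.

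### 2.2 Related Work

The on-policy factor $1/\sqrt{1-\gamma^2}$ is due to Tsitsiklis and Van Roy (1999). Since $\|Pf\|_\xi^2\le\rho_{\max}\|f\|_\xi^2$ (cf. Bertsekas & Yu, 2009), the same argument gives $1/\sqrt{1-\kappa^m}$ for $m$-step TD when $\kappa<1$. The upper bound in the first row of Table 1 is therefore classical. Duan and Wainwright (2022) study misspecified multi-step methods on a single on-policy path.

The closest lower bounds concern single transitions. Mou, Pananjady, and Wainwright (2020) show that the approximation factor of the TD fixed point is optimal on-policy, up to constants. Amortila, Jiang, and Szepesvári (2023) prove an off-policy counterpart in terms of the smallest singular value of the whitened matrix $A^{(1)}$, and show that the factor can be infinite. An infinite factor leaves open what error can still be guaranteed. We determine that error, and its dependence on $m$.

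For general function classes, Xie and Jiang (2021) introduced tournaments whose tests are built from pairs of candidates. We borrow this idea in Section 5.3. Foster, Krishnamurthy, Simchi-Levi, and Xu (2022) and Jia, Rakhlin, Sekhari, and Wei (2024) prove sample complexity lower bounds under exact realizability. Jia et al. show that, under bounded concentrability, trajectories are no better than transitions in the worst case. Our results show that they are better for the approximation error. From these two works we take the device of hiding a latent state among many copies. Chains that the target policy climbs and the behavior policy falls from are also familiar (e.g., Hu & Wager, 2023).

Reweighting states to stabilize TD is the idea behind the distribution optimization of Kolter (2011), emphatic TD (Sutton, Mahmood, & White, 2016), and occupancy-weighted fitted evaluation (van der Laan & Kallus, 2026). Like Kolter, we find the weights through a semidefinite condition, although the weights and the condition are different. As in Liu et al. (2018), the finite-sample analysis uses robust stochastic approximation (Nemirovski, Juditsky, Lan, & Shapiro, 2009).

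## 3. Reweighted Formulation of Multi-Step TD

In this section, we bound the value error by two terms that stochastic gradient methods can control.

Fix a horizon $K\ge1$ and cut it into blocks that fit in a segment. Let $J=\lceil K/m\rceil-1$, $h_0=K-Jm$, and $h_1=\dots=h_J=m$. With $k_j=h_0+\dots+h_{j-1}$ and $k_0=0$, define

$$c_j=\kappa^{k_j},\qquad t_j=\gamma^{K-k_j},\qquad \Gamma_K=\sum_{j=0}^Jc_j .$$

Thus $c_0=1$, $t_0=\gamma^K$, and $t_J=\gamma^{h_J}$. Grouping the numerator in Eq. (2) into these blocks gives

$$\Gamma_K-1<\alpha_K^2\le\Gamma_K,\qquad\text{with }\alpha_K^2=\Gamma_K\text{ if $m$ divides $K$.} \tag{4}$$

Since $\alpha_K\ge1$, we also have $\Gamma_K\le2\alpha_K^2$.

Each block has its own TD error, and the last block does not bootstrap:

$$\delta_j(v)=G_{h_j}+\gamma^{h_j}\rho_{0:h_j}v(s_{h_j})-v(s_0)\quad(j<J),\qquad \delta_J(v)=G_{h_J}-v(s_0).$$

For test functions $g=(g_0,\dots,g_J)$ on the state space, let

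$$\mathcal T(g,v)=\sum_{j=0}^Jc_j\,\mathbb E[g_j(s_0)\delta_j(v)].$$

We also need backward differences of the test functions. Set $x_0=s_0$ and $D_0(g)=g_0(s_0)$. For $j\ge1$, with $h=h_{j-1}$, set

$$x_j=s_h,\qquad \chi_j=\rho_{0:h}/\rho_{\max}^h\in[0,1],\qquad D_j(g)=g_j(x_j)-\chi_j\gamma^{-h}g_{j-1}(s_0).$$

For scalar or vector-valued $f$ and $g$, define

$$Z(g,f)=\sum_{j=0}^Jc_j\,\mathbb E\big[2\langle D_j(g),f(x_j)\rangle-|D_j(g)|^2\big]-2c_Jt_J\,\mathbb E|g_J(s_0)| .$$

The quantity $Z$ does not involve $V$, so it can be estimated from the data.

**Lemma 1.** *Let $v,v^\circ,g_0,\dots,g_J$ be real-valued functions, and let $e=V-v^\circ$. Then*

$$2\mathcal T(g,v)\ge\|g_0+e\|_\xi^2-\Gamma_K\|e\|_\xi^2+Z(g,v^\circ-v).$$

*Proof.* Let $W=V-v$. By Eq. (3), the conditional mean of $\delta_j(v)$ given $s_0$ is $W-\gamma^{h_j}P^{h_j}W$ for $j<J$, and $W-t_JP^{h_J}V$ for $j=J$. For $j\ge1$ and $h=h_{j-1}$, stationarity and $c_j=c_{j-1}\gamma^{2h}\rho_{\max}^h$ give

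$$c_j\mathbb E[D_jW(x_j)]=c_j\mathbb E_\xi[g_jW]-c_{j-1}\gamma^h\,\mathbb E_\xi[g_{j-1}P^hW].$$

Summing and using $|V|\le1$, we obtain

$$\mathcal T(g,v)\ge\sum_{j=0}^Jc_j\mathbb E[D_jW(x_j)]-c_Jt_J\mathbb E|g_J(s_0)| .$$

Now substitute $W=(v^\circ-v)+e$ and $2D_je=(D_j+e)^2-D_j^2-e^2$, and drop the square $(D_j+e)^2$ for $j\ge1$. ∎

The next lemma is the main step. It shows that soft thresholding at the levels $t_j$ makes $Z$ telescope.

**Lemma 2.** *Let $f$ be scalar or vector-valued, and let $g_j=(1-t_j/|f|)_+\,f$, with $g_j=0$ where $f=0$. Then $Z(g,f)\ge0$.*

*Proof.* Let $U_j=\mathbb E_\xi[|g_j|^2+2t_j|g_j|]$. Fix $j\ge1$ and $h=h_{j-1}$, and write

$$a=g_j(x_j),\qquad p=f(x_j)-a,\qquad b=\gamma^{-h}g_{j-1}(s_0).$$

Then $|p|\le t_j$, $\langle a,p\rangle=t_j|a|$, and $D_j=a-\chi_jb$. Using $\chi_j^2\le\chi_j$,

$$\begin{aligned}2\langle D_j,a+p\rangle-|D_j|^2&=|a|^2-\chi_j^2|b|^2+2t_j|a|-2\chi_j\langle b,p\rangle\\&\ge\big(|a|^2+2t_j|a|\big)-\chi_j\big(|b|^2+2t_j|b|\big).\end{aligned}$$

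We have $\mathbb E[\chi_j\mid s_0]=\rho_{\max}^{-h}$ and $\gamma^ht_j=t_{j-1}$. The last line therefore has expectation $U_j-\kappa^{-h}U_{j-1}$, so the $j$-th summand of $Z$ is at least $c_jU_j-c_{j-1}U_{j-1}$. The same computation with $b=0$ shows that the summand for $j=0$ equals $U_0$. Hence the sum is at least $c_JU_J\ge2c_Jt_J\mathbb E|g_J(s_0)|$. ∎

Lemma 2 needs the error $f=v^\circ-v$, which is unknown. For linear features, we replace it by a matrix $Q\succeq0$ that will be learned. Define

$$\ell_Q(s)=\sqrt{\phi(s)^\top Q\phi(s)},\qquad w_j=(1-t_j/\ell_Q)_+,\qquad z_j=w_j\phi,$$

where $w_j$ and $w_j/\ell_Q$ are zero if $\ell_Q=0$. For a parameter $\beta>0$, one segment provides the vector and the symmetric matrix

$$\hat y(Q,\theta)=\sum_{j=0}^Jc_jz_j(s_0)\,\delta_j(\Phi\theta),$$

$$\begin{aligned}\hat H(Q)={}&\sum_{j=0}^Jc_j\Big(D_j(z)\phi(x_j)^\top+\phi(x_j)D_j(z)^\top-D_j(z)D_j(z)^\top\Big)\\&-\Big(c_Jt_J\frac{w_J(s_0)}{\ell_Q(s_0)}+\beta\big(1-w_0(s_0)\big)^2\Big)\phi(s_0)\phi(s_0)^\top .\end{aligned}$$

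We denote their expectations by $y(Q,\theta)$ and $H(Q)$.

**Proposition 1.** *For all $Q\succeq0$ and all $\theta,\theta^\circ$, with $u=\theta^\circ-\theta$,*

$$\frac{\beta}{1+\beta}\|V-\Phi\theta\|_\xi^2\le\Gamma_K\|V-\Phi\theta^\circ\|_\xi^2+\beta\gamma^{2K}+2\langle u,y(Q,\theta)\rangle+\langle Q-uu^\top,H(Q)\rangle. \tag{5}$$

*Proof.* Let $f=\Phi u$, $g_j=w_jf$, $e=V-\Phi\theta^\circ$, and $n_Q=c_Jt_J\mathbb E_\xi[w_J\ell_Q]$. From $2|g_J|\le w_J(f^2/\ell_Q+\ell_Q)$, we get

$$Z(g,f)\ge u^\top H(Q)u-n_Q+\beta\|(1-w_0)f\|_\xi^2 .$$

Next apply Lemma 2 to $F=Q^{1/2}\phi$, whose length is $\ell_Q$. Since $(1-w_0)\ell_Q\le t_0$,

$$\langle Q,H(Q)\rangle-n_Q=Z\big((w_jF)_j,F\big)-\beta\|(1-w_0)\ell_Q\|_\xi^2\ge-\beta\gamma^{2K}.$$

Insert these two inequalities into Lemma 1, and note that $\mathcal T(g,\Phi\theta)=\langle u,y(Q,\theta)\rangle$. This shows that the right-hand side of Eq. (5) is at least

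$$\|g_0+e\|_\xi^2+\beta\|(1-w_0)f\|_\xi^2 .$$

The two functions inside the norms add up to $V-\Phi\theta$. The claim follows from $\|a+b\|^2\le(1+1/\beta)(\|a\|^2+\beta\|b\|^2)$. ∎

## 4. Finite-Sample Analysis

We first describe the algorithm and our assumptions, and then prove the upper and lower bounds.

### 4.1 The Reweighted TD Algorithm

The last two terms of Eq. (5) have the form of regret terms. Algorithm 1 controls them one after the other, using $n=2N$ segments. The sets $\Theta$ and $\mathcal Q$ are defined in Section 4.2, $\Pi$ denotes Euclidean projection, and the constant step sizes are given in Appendix A.

> **Algorithm 1: Reweighted TD**
>
> 1. Set $Q_1=0$. For $i=1,\dots,N$, take a new segment and set
> $$Q_{i+1}=\Pi_{\mathcal Q}\big(Q_i-\eta_1\hat H(Q_i)\big).$$
> 2. Pick $\theta_1\in\Theta$. For $i=1,\dots,N$, draw $Q$ uniformly from $Q_1,\dots,Q_N$, take a new segment, and set
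> $$\theta_{i+1}=\Pi_\Theta\big(\theta_i+\eta_2\,\hat y(Q,\theta_i)\big).$$
> 3. Output $\bar\theta=\frac1N\sum_{i=1}^N\theta_i$.

Projection onto $\mathcal Q$ takes one eigendecomposition. Apart from $\Pi_\Theta$, each step therefore takes time polynomial in $d$, $m$, and $K$.

### 4.2 Assumptions

**Assumption 1 (Feasible sets).** The set $\Theta\subset\mathbb R^d$ is closed and convex, and $|\theta|\le R$ on $\Theta$. We set $\mathcal Q=\{Q\succeq0:\operatorname{tr}Q\le4R^2\}$.

**Assumption 2 (Boundedness).** For all states, $|\phi(s)|\le L$. We set $B=\max\{1,LR\}$.

**Assumption 3 (Misspecification).** Some $\theta^\circ\in\Theta$ satisfies $\|V-\Phi\theta^\circ\|_\xi\le\epsilon$.

We do not assume that $C$ or any $A^{(h)}$ is non-singular.

**Definition 1.** *For fixed $\gamma$, $\rho_{\max}$, and $B$, the minimax approximation error is*

$$\mathcal E_m(\epsilon)=\lim_{n\to\infty}\ \inf_{\hat v}\ \sup\ \big(\mathbb E\|\hat v-V\|_\xi^2\big)^{1/2}.$$

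*The supremum is over all problems of Section 2 that satisfy Assumptions 1–3. The estimator knows $\phi$, $\Theta$, $\xi$, $\pi$, and $\pi_b$, sees the names of the visited states, and may output any function.*

The limit exists because the risk does not increase with $n$. Taking the supremum first requires the sample size to be independent of the number of states.

### 4.3 Finite-Sample Performance Bounds

#### 4.3.1 Upper Bound

**Theorem 1.** *Under Assumptions 1–3, for all $K\ge1$ and $\beta>0$, the output of Algorithm 1 satisfies*

$$\mathbb E\|V-\Phi\bar\theta\|_\xi^2\le\Big(1+\frac1\beta\Big)\left(\Gamma_K\epsilon^2+\beta\gamma^{2K}+\frac{B^2\big(60\,m\,\Gamma_K\rho_{\max}^m+8\beta\big)}{\sqrt N}\right).$$

*Proof.* See Appendix A. ∎

**Remark.** The statistical part of the value error is $O(n^{-1/4})$, as in Liu et al. (2018), but it involves no smallest eigenvalue or singular value. With $\beta=1$, it is absorbed by the first term once $N$ is of order $B^4m^2\rho_{\max}^{2m}/\epsilon^4$.

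#### 4.3.2 Lower Bound

**Theorem 2.** *Let $\gamma\in(0,1)$, $\rho_{\max}\ge1$, $\epsilon>0$, and $m,n,K\ge1$. For every estimator,*

$$\sup\big(\mathbb E\|\hat v-V\|_\xi^2\big)^{1/2}\ge\min\{\alpha_K\epsilon,\ \gamma^{K-1}\}.$$

*The supremum may be restricted to problems with two actions and $d=L=R=1$.*

The hard problem is a *ladder* with levels $k=0,\dots,K-1$. Every state carries a sign $\sigma=\pm1$, and each level has equally many states of each sign.

- **Transitions.** At a level $k<K-1$, the action *up* leads to a uniformly random state of level $k+1$ with the same sign. The action *reset*, and both actions at level $K-1$, lead to a uniformly random state of level 0.
- **Policies.** The target policy always chooses *up*. The behavior policy chooses it with probability $1/\rho_{\max}$.
- **Rewards.** The reward is $\mu\omega\sigma$ at level $K-1$ and zero elsewhere. Here $\mu\in(0,1]$ is a scale, and $\omega=\pm1$ is unknown.
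- **Feature.** The levels $k<K-m$ are *visible*, and there $\phi=\sigma\gamma^{K-1-k}$. The other levels are *hidden*, and there $\phi=0$. We take $\Theta=[-1,1]$.

To learn $\omega$, one must see the sign of a visible state together with the reward that it leads to. This takes $m+1$ consecutive transitions.

**Lemma 3.** *Let each visible level have two states and each hidden level have $2Y$ states. Draw $\omega$ and the assignment of signs to hidden states uniformly at random. Then every estimator satisfies*

$$\mathbb E\|\hat v-V\|_\xi^2\ge\Big(1-\frac{(n(m+1)+1)^2}{2Y}\Big)\|V\|_\xi^2 .$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* The stationary distribution is uniform within each level, and gives level $k$ the mass $\xi_k=\xi_0\rho_{\max}^{-k}$. A return to level 0 draws a new sign, so $V=\mu\omega\sigma\gamma^{K-1-k}$. The contribution of level $k$ to $\|V\|_\xi^2$ is therefore

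$$\xi_k\,\mu^2\gamma^{2(K-1-k)}=\mu^2\xi_{K-1}\,\kappa^{K-1-k}.$$

With $\theta^\circ=\mu\omega$, the function $V-\Phi\theta^\circ$ is zero on the visible levels and equals $V$ on the $\min(m,K)$ hidden levels. By Eq. (2),

$$\|V\|_\xi=\alpha_K\|V-\Phi\theta^\circ\|_\xi .$$

Choose the largest $\mu\le1$ for which $\|V-\Phi\theta^\circ\|_\xi\le\epsilon$. Then either $\|V\|_\xi=\alpha_K\epsilon$, or $\mu=1$ and $\|V\|_\xi\ge\gamma^{K-1}$. Apply Lemma 3 and let $Y\to\infty$. ∎

**Remark.** For $K>m$, the ladder has $C>0$ and $A^{(1)}=\xi_{K-m-1}\gamma^{2m}>0$. It satisfies the three standing assumptions of Liu et al. (2018), and even ordinary TD is stable on it.

#### 4.3.3 The Minimax Error

**Theorem 3.** *For all $\gamma\in(0,1)$, $\rho_{\max}\ge1$, $m\ge1$, $B\ge1$, and $\epsilon\in(0,1]$,*

$$\Psi_m(\epsilon)\ \le\ \mathcal E_m(\epsilon)\ \le\ \inf_{K\ge1}\big\{\sqrt{\Gamma_K}\,\epsilon+\gamma^K\big\}\ \le\ (1+\sqrt2)\,\Psi_m(\epsilon).$$

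*Proof.* The first inequality is Theorem 2. The second is Theorem 1 with $\beta=\sqrt{\Gamma_K}\,\epsilon/\gamma^K$ and $N\to\infty$.

For the third, let $K$ be the least positive integer with $\alpha_K\epsilon\ge\gamma^K$. Since $\Gamma_K\le2\alpha_K^2$, the infimum is at most $(1+\sqrt2)\alpha_K\epsilon$. If $K\ge2$, evaluating at $K-1$ shows that it is also at most $(1+\sqrt2)\gamma^{K-1}$. If $K=1$, this second bound follows from $\alpha_1\epsilon=\epsilon\le1$. ∎

## 5. Further Analysis

In this section, we derive Table 1, and then discuss eligibility traces and nonlinear function classes.

### 5.1 The Three Regimes

**Corollary 1.** *Fix $\gamma$ and $\rho_{\max}$.*

1. *If $\kappa<1$ and $m$ is fixed, then $\mathcal E_m(\epsilon)\sim\epsilon/\sqrt{1-\kappa^m}$ as $\epsilon\to0$.*
2. *If $\kappa=1$ and $m$ is fixed, then $\mathcal E_m(\epsilon)\sim\epsilon\sqrt{T_\epsilon/m}$ as $\epsilon\to0$.*
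3. *If $\kappa>1$, then $q\in(0,1)$ and $\mathcal E_m(\epsilon)=\Theta(\epsilon+\epsilon^q\gamma^{m(1-q)})$, uniformly in $m\ge1$ and $\epsilon\in(0,1]$.*

*Proof.* (1) As $K\to\infty$, $\alpha_K^2$ tends to $1/(1-\kappa^m)$. For the upper bound, let $K\to\infty$ along multiples of $m$ and use Eq. (4). For the lower bound, let $\epsilon\to0$ with $K$ fixed, and then let $K\to\infty$.

(2) Here $\alpha_K^2=K/m$ for $K\ge m$. The choice $K=\lceil T_\epsilon\rceil$ gives the upper bound. For the lower bound, take $K=\lfloor cT_\epsilon\rfloor$ with any fixed $c\in(0,1)$. Then $\gamma^{K-1}\ge\epsilon^c\ge\alpha_K\epsilon$ for small $\epsilon$.

(3) If $\epsilon>\gamma^m$, the choices $K=1$ and $K=m$ give $\epsilon\le\mathcal E_m(\epsilon)\le2\epsilon$. Otherwise let $K=m+i$, where $i=\lceil\ln(\gamma^{2m}/\epsilon^2)/\ln\rho_{\max}\rceil$. We have $\kappa^i\le\alpha_K^2\le\kappa^{i+1}/(\kappa-1)$. Hence $\alpha_K\epsilon$ and $\gamma^K$ are both of order $\gamma^m(\epsilon/\gamma^m)^q$. ∎

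In particular, when $\kappa\ge1$, no algorithm satisfies a bound of the form of Eq. (1) without a further condition, whatever the constant and whatever the fixed segment length.

**Corollary 2.** *Fix $\gamma$, $\rho_{\max}$, and $\Lambda>1$. Let $m^*$ be the least $m$ with $\mathcal E_m(\epsilon)\le\Lambda\epsilon$. As $\epsilon\to0$, we have $m^*=O(1)$ if $\kappa<1$, $m^*=\Theta(T_\epsilon)$ if $\kappa=1$, and $m^*=T_\epsilon+O(1)$ if $\kappa>1$.*

*Proof.* If $\kappa<1$, the upper bound $\epsilon/\sqrt{1-\kappa^m}$ above holds for every $\epsilon$, which gives the first claim. In all cases, the choice $K=m$ gives $\mathcal E_m(\epsilon)\le\epsilon+\gamma^m$, so $m^*\le T_\epsilon+O(1)$.

Conversely, $K=\lceil T_{\Lambda\epsilon}\rceil=T_\epsilon+O(1)$ satisfies $\gamma^{K-1}>\Lambda\epsilon$. At $m=m^*$, Theorem 2 then forces $\alpha_K\le\Lambda$. It remains to use $\alpha_K^2\ge K/m$ if $\kappa=1$, and $\alpha_K^2\ge\kappa^{K-m}$ if $\kappa>1$. ∎

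The choice $K=m$ uses no bootstrapping. Thus, when $\kappa>1$, bootstrapping shortens the segments needed for a constant approximation factor by only a bounded number of steps.

**Remark.** If rewards are required to satisfy $|r|\le1-\gamma$, we restrict the ladder to $\mu\le1-\gamma$. Theorem 2 then holds with $(1-\gamma)\gamma^{K-1}$ in place of $\gamma^{K-1}$, and both corollaries are unchanged.

### 5.2 Discussion of Eligibility Traces

For $\kappa<1$, Corollary 1 shows that $m$-step TD has the optimal approximation factor, including its constant. For $\kappa>1$, all the objectives of Section 2.1 can fail at once.

**Proposition 2.** *Let $\kappa>1$ and $m\ge1$. There are two problems with the same dynamics and the same scalar feature $\phi$, with $C>0$ and value functions $V=\phi$ and $V=-\phi$, in which $A^{(h)}=b^{(h)}=0$ for every $h\le m$.*

*Proof.* See Appendix C. ∎

Any output determined by these moments and $C$ has error at least $\sqrt C$ on one of the two problems. Both problems have $\epsilon=0$, so Algorithm 1 reaches any desired accuracy on them.

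### 5.3 Nonlinear Function Classes

Linearity gave us an efficient algorithm and sharp constants, but the order of the error does not depend on it. Let $\mathcal F$ be a finite class of functions bounded by 1. For $v,v'\in\mathcal F$, let $g$ be the soft thresholds of $f=(v'-v)/2$ from Lemma 2, and set

$$S(v,v')=\mathcal T\big(g,(v+v')/2\big).$$

Let $\hat S$ be the corresponding average over $n$ segments, and let $\hat v$ minimize $\max_{v'\in\mathcal F}\hat S(v,v')$ over $v\in\mathcal F$.

**Proposition 3.** *Suppose that some $v^\circ\in\mathcal F$ has $\|V-v^\circ\|_\xi\le\epsilon$. Then, with probability at least $1-\zeta$,*

$$\|V-\hat v\|_\xi\le4\sqrt{\Gamma_K}\,\epsilon+2\gamma^K+4\sqrt\Delta,\qquad \Delta=3m\Gamma_K\rho_{\max}^m\sqrt{\frac{2\ln(2|\mathcal F|^2/\zeta)}{n}} .$$

*Proof.* See Appendix D. ∎

The proof of Theorem 2 uses only the class $\{\mu\phi,-\mu\phi\}$. Hence $\Psi_m(\epsilon)$ is also the minimax approximation error for finite classes of any fixed size at least two, up to a universal constant.

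## 6. Summary

We determined, within a factor of $1+\sqrt2$, the approximation error of off-policy evaluation from segments of any length. The answer is governed by $\gamma^2\rho_{\max}$. Below one, multi-step TD has the optimal approximation factor. At one and above, no fixed segment length allows an error proportional to the misspecification, and a reweighted TD algorithm attains the optimal error.

We did not optimize the statistical term in Theorem 1. Algorithm 1 also works with $d\times d$ matrices, so it lacks the linear per-step cost of GTD. It would be interesting to attain $\Psi_m(\epsilon)$ at linear cost.

## Appendix A. Proof of Theorem 1

We first bound the update directions. Writing $\phi=\phi(x_j)$ and $D_j=D_j(z)$, the $j$-th summand of $\hat H$ is

$$c_j\big(\phi\phi^\top-(\phi-D_j)(\phi-D_j)^\top\big).$$

We have $|\phi-D_0|\le L$. For $j\ge1$, we have $|\phi-D_j|\le L(1+\gamma^{-h_{j-1}})$, and so $c_j|\phi-D_j|^2\le2L^2(c_j+c_{j-1}\rho_{\max}^m)$. Moreover, $t_Jw_J/\ell_Q\le1$ and $|\delta_j(\Phi\theta)|\le\rho_{\max}^m(m+2LR)$. Therefore

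$$\|\hat H\|\le M_1:=L^2(6\Gamma_K\rho_{\max}^m+\beta),\qquad |\hat y|\le M_2:=\Gamma_KL\rho_{\max}^m(m+2LR).$$

The step sizes are $\eta_1=4R^2/(M_1\sqrt N)$ and $\eta_2=2R/(M_2\sqrt N)$.

We use the standard inequality for projected gradient steps. If $X_{i+1}=\Pi(X_i-\eta F_i)$, then for every feasible $X$,

$$\sum_{i=1}^N\langle X_i-X,F_i\rangle\le\frac{\|X_1-X\|^2}{2\eta}+\frac\eta2\sum_{i=1}^N\|F_i\|^2. \tag{6}$$

It follows by expanding $\|X_{i+1}-X\|^2\le\|X_i-\eta F_i-X\|^2$ and summing.

*First phase.* Define

$$\mathrm{Err}=\max_{X\in\mathcal Q}\frac1N\sum_{i=1}^N\langle Q_i-X,H(Q_i)\rangle,\qquad E_i=\hat H(Q_i)-H(Q_i).$$

Every $X\in\mathcal Q$ has $\|X\|\le4R^2$, so Eq. (6) gives

$$N\cdot\mathrm{Err}\le4R^2M_1\sqrt N-\sum_i\langle Q_i,E_i\rangle+4R^2\Big\|\sum_iE_i\Big\| .$$

The $E_i$ are martingale differences with $\mathbb E\|E_i\|^2\le M_1^2$. The middle term thus has mean zero, and $\mathbb E\|\sum_iE_i\|\le M_1\sqrt N$. Hence $\mathbb E[\mathrm{Err}]\le8R^2M_1/\sqrt N$.

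*Second phase.* Let $\bar y(\theta)=\frac1N\sum_{l=1}^Ny(Q_l,\theta)$. Given the past, the update direction at step $i$ has mean $\bar y(\theta_i)$. By Eq. (6),

$$\mathbb E\,\frac1N\sum_{i=1}^N\langle\theta^\circ-\theta_i,\bar y(\theta_i)\rangle\le\frac{2RM_2}{\sqrt N}.$$

*Combining the phases.* Apply Proposition 1 at $\theta=\theta_i$, and average over $Q=Q_1,\dots,Q_N$. Since $uu^\top\in\mathcal Q$, the last term of Eq. (5) averages to at most $\mathrm{Err}$. Averaging over $i$ and using convexity of the squared norm,

$$\frac\beta{1+\beta}\,\mathbb E\|V-\Phi\bar\theta\|_\xi^2\le\Gamma_K\epsilon^2+\beta\gamma^{2K}+\frac{4RM_2+8R^2M_1}{\sqrt N}.$$

Finally, $4RM_2\le12m\Gamma_K\rho_{\max}^mB^2$ and $8R^2M_1\le(48\Gamma_K\rho_{\max}^m+8\beta)B^2$. ∎

## Appendix B. Proof of Lemma 3

Describe a state of hidden level $k$ by its sign and a copy index in $\{1,\dots,Y\}$. Its name is the image of this pair under a uniformly random bijection $\tau_k$ onto $\{1,\dots,2Y\}$. The feature, the policies, and $\xi$ do not depend on $\omega$ or on the bijections.

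Let $s^*\sim\xi$ be an independent test state, so that the risk equals $\mathbb E(\hat v(s^*)-V(s^*))^2$. The data and $s^*$ can be generated in three stages.

1. Draw all levels and actions. Their law does not depend on any sign.
2. Cut each segment into *runs* at each transition into level 0, and treat $s^*$ as one more run with no observed reward. Give each run an independent uniform sign.
3. Give each of the $n(m+1)+1$ visits an independent uniform copy index.

Let $\mathcal D$ be the event that all copy indices differ. It is independent of the first two stages, of $\omega$, and of the bijections. Its probability is at least $1-(n(m+1)+1)^2/(2Y)$.

Condition on $\mathcal D$ and on the first stage. Whatever the signs and $\omega$, the names seen at each hidden level form a uniformly random sequence of distinct names. They are therefore independent of the signs and of $\omega$.

Beyond these names, a run with sign $\sigma$ reveals $\sigma$ if it contains a visible state, and reveals $\omega\sigma$ if it contains a nonzero reward. It cannot reveal both. Indeed, rewards are observed only at $s_0,\dots,s_{m-1}$, while every visible level lies at least $m$ levels below level $K-1$.

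The revealed signs are thus independent and uniform, and jointly independent of $\omega$. The sign of $V(s^*)$ is $\omega\sigma^*$, where $\sigma^*$ is the sign of $s^*$. Whether or not $\sigma^*$ is revealed, this product is uniform given the data and $s^*$. Since $|V(s^*)|$ depends only on the level of $s^*$,

$$\mathbb E\big[(\hat v(s^*)-V(s^*))^2\mid\mathcal D\big]\ge\mathbb E\,V(s^*)^2=\|V\|_\xi^2 .$$

Multiplying by the probability of $\mathcal D$ proves the lemma. ∎

## Appendix C. Proof of Proposition 2

We first find $K$ and real numbers $u_0,\dots,u_{K-1}$ with

$$\sum_ku_ku_{k+h}=\kappa^{-h/2}\qquad(0\le h\le m), \tag{7}$$

where $u_k=0$ outside the stated range. Since $\kappa>1$, the Poisson kernel $\sum_{h\in\mathbb Z}\kappa^{-|h|/2}e^{ihx}$ is continuous and strictly positive. Divide its coefficients with $|h|\le m$ by $1-|h|/K$. For large $K$, the resulting function is still positive.

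Convolution with the Fejér kernel multiplies the $h$-th coefficient by $(1-|h|/K)_+$. It yields an even, nonnegative trigonometric polynomial of degree less than $K$, whose coefficients are $\kappa^{-|h|/2}$ for $|h|\le m$. By the Fejér–Riesz theorem, such a polynomial equals $|\sum_{k<K}u_ke^{ikx}|^2$ for some real $u_k$. This gives Eq. (7).

Take the dynamics and policies of the ladder with $K$ levels and two states per level. Let $\phi(k,\sigma)=c\,\sigma\rho_{\max}^{k/2}u_k$, with $c>0$ chosen so that $|\phi|\le1/2$. A return to level 0 draws a new sign, so for $0\le h\le m$,

$$\gamma^h\,\mathbb E_\xi[\phi\,P^h\phi]=c^2\xi_0\,\kappa^{h/2}\sum_ku_ku_{k+h}=c^2\xi_0 .$$

Hence $C=c^2\xi_0>0$ and $A^{(h)}=0$. The rewards $\pm(\phi-\gamma P\phi)$ give $V=\pm\phi$, and Eq. (3) gives $b^{(h)}=\pm A^{(h)}=0$. ∎

## Appendix D. Proof of Proposition 3

Each term in the average $\hat S$ is at most $3m\Gamma_K\rho_{\max}^m$ in absolute value. By Hoeffding's inequality and a union bound, $|\hat S-S|\le\Delta$ for all pairs with probability at least $1-\zeta$. We work on this event.

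Let $e=V-v^\circ$. Apply Lemmas 1 and 2 at the midpoint of $v$ and $v^\circ$, whose difference from $v^\circ$ is $f=(v^\circ-v)/2$. For every $v\in\mathcal F$, this gives

$$2S(v,v^\circ)\ge\|g_0+e\|_\xi^2-\Gamma_K\epsilon^2. \tag{8}$$

Soft thresholding is odd, so $S$ is antisymmetric. Eq. (8) then implies $\max_{v'}S(v^\circ,v')\le\Gamma_K\epsilon^2/2$. By the definition of $\hat v$,

$$S(\hat v,v^\circ)\le\Gamma_K\epsilon^2/2+2\Delta .$$

Using Eq. (8) at $v=\hat v$, we obtain $\|g_0+e\|_\xi^2\le2\Gamma_K\epsilon^2+4\Delta$. Finally,

$$V-\hat v=2(g_0+e)-e+2(f-g_0),\qquad |f-g_0|\le\gamma^K .$$

The triangle inequality, together with $\Gamma_K\ge1$ and $2\sqrt2+1\le4$, gives the claim. ∎
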